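\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,geometry,natbib,mathpazo}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\wk}{\mathrel{R}}
\newcommand{\pr}{\mathrel{P}}
\newcommand{\ind}{\mathrel{I}}
\newcommand{\Ch}{\operatorname{Ch}}

\begin{document}

\title{Exact preference domains for core and stability relations in matching markets with indifferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a many-to-many matching model with arbitrary weak preferences, we characterize the pairs of rich preference domains on which stable, strongly stable, and super stable matchings always belong to the core, the strong core, and the super core, respectively. For the last two notions the condition is that the product of two ratios, one from each side of the market, be at most one. For many-to-one markets we obtain the largest rich domain of firms' preferences on which (i) stable matchings are in the core, (ii) strong stability characterizes the strong core, and (iii) super stability characterizes the super core. This domain properly contains the substitutable preferences, which answers a question of Bonifacio, Juarez, Neme and Oviedo. On rich domains of strict substitutable preferences, a similar product condition is necessary and sufficient for setwise stable matchings always to exist.
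\end{abstract}

\section{Introduction}

Stability protects a matching against individuals and pairs, while the core protects it against coalitions of any size. When preferences have ties, each concept comes in three versions, depending on whether all, some, or possibly none of the deviators must gain strictly \citep[for stability, see][]{irving}. For many-to-one markets with responsive preferences, \citet{bjno} prove that every stable matching is in the core, that the strongly stable matchings form the strong core, and that the super stable matchings form the super core. \citet{kamiyama} extends these relations from quotas to matroid constraints, keeping responsiveness and the many-to-one structure. \citet{bjno} ask whether the relations survive under substitutability.

In this paper we find the exact conditions behind these relations, allowing both sides to have several partners and arbitrary weak preferences over sets. An agent who joins a coalition may take on partners that she would welcome one at a time. We call them ``gains''. She may also take on partners that she accepts only as part of the package. We call them ``concessions''. A ``bound'' for her preference limits the number of concessions she makes per gain. If no pair blocks, a gain at one end of a new link is a concession at the other end, and this makes the product of the two sides' bounds decisive.

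We show that if the product is at most one for every firm and worker who could be matched, then no coalition can upset a matching that pairs and individuals cannot upset (Theorem~\ref{sufficiency}). This holds for all three notions, even if the coalition may keep its links with outsiders. On rich domains, that is, domains that contain three elementary preferences and allow renaming partners and adding unacceptable ones, the condition is also necessary. It then characterizes the inclusions in the strong core and in the super core (Theorem~\ref{exact}). A condition with one more parameter characterizes the inclusion in the core (Theorem~\ref{weakcore}).

For many-to-one markets, this gives a necessary and sufficient condition on a rich domain for each of the three relations of \citet{bjno} (Theorem~\ref{manyone}). The conditions hold for their preferences, for those of \citet{kamiyama}, for all preferences that are substitutable in the sense of \citet{sotomayor}, and for some with complementarities. For many-to-many markets, we find a continuum of maximal pairs of rich domains on which strongly stable matchings are in the strong core. One of them covers the markets, with any quotas, in which every agent grades acceptable partners $1$, $2$, or $3$ and adds the grades.

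With strict substitutable preferences, the equality of the stable set and the strong core in many-to-one markets is classical \citep[Chapter 6]{rs}. In many-to-many markets a stable matching can lie outside the core \citep{blair}, and setwise stable matchings can fail to exist \citep{sotomayor}. The closest positive result is due to \citet{eo}: with strict preferences, stability and setwise stability agree if one side is substitutable and the other is strongly substitutable. See \citet{kw} for contracts and \citet{jt} for max-min preferences. In our terms, a strongly substitutable agent makes no concessions in a setwise block. Theorem~\ref{setwise} lets both sides make concessions and gives the exact threshold on rich domains of strict substitutable preferences. \citet{westkamp} and \citet{bh} obtain exact conditions of another kind, which restrict the structure of the market.

Section~\ref{prelim} sets out the model, the solution concepts, and the bounds. Section~\ref{results} contains the theorems and their proofs, and Section~\ref{conclusion} discusses their limits.

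\section{Preliminaries}\label{prelim}

A \emph{preference} on a finite \emph{ground set} $X$ is a complete and transitive relation $R$ on $2^X$, with strict part $P$ and indifference $I$. A \emph{market} consists of disjoint non-empty finite sets $F$ of \emph{firms} and $W$ of \emph{workers} and, for each agent $a\in F\cup W$, a preference $R_a$ whose ground set is the opposite side. A \emph{matching} $\mu$ is a subset of $F\times W$. Its elements are \emph{links}, and $\mu(a)$ is the set of partners of $a$. Quotas and other constraints are expressed by ranking infeasible sets below $\emptyset$. A preference is \emph{unit-demand} if every set with two or more elements is worse than $\emptyset$. A market is \emph{many-to-one} if every worker has a unit-demand preference.

We write $T+x$ for $T\cup\{x\}$ and $T-x$ for $T\setminus\{x\}$. Let $\Ch(S)$ be the family of best subsets of $S$. Following \citet{sotomayor}, a preference is \textbf{substitutable} if, whenever $S'\subseteq S\subseteq X$,
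\begin{itemize}
\item[(S1)] for each $T\in\Ch(S)$ there is $T'\in\Ch(S')$ with $T\cap S'\subseteq T'$, and
\item[(S2)] for each $T'\in\Ch(S')$ there is $T\in\Ch(S)$ with $T\cap S'\subseteq T'$.
\end{itemize}

A preference is \textbf{responsive over a matroid} on $X$ if dependent sets are worse than $\emptyset$, no singleton is indifferent to $\emptyset$, and the following holds whenever $x,y\notin T$ and both $T+x$ and $T+y$ are independent (possibly $x=y$): $T+x\pr T$ if $\{x\}\pr\emptyset$; $T\pr T+x$ if $\emptyset\pr\{x\}$; and $T+x\wk T+y$ if and only if $\{x\}\wk\{y\}$. This class contains the preferences of \citet{kamiyama}, and uniform matroids give those of \citet{bjno}. We assume neither this property nor substitutability unless we say so.

\subsection{Three notions of stability}

A set $A$ is \textbf{rational} for a preference if $A\wk T$ for each $T\subseteq A$. It is \textbf{strictly rational} if $A\pr T$ for each $T\subsetneq A$.

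\begin{definition}
Let $A$ be rational, let $x\notin A$, and let $A^x$ be a best set among the sets $T+x$ with $T\subseteq A$. At $A$, the partner $x$ is \textbf{attractive} if $A^x\pr A$, \textbf{neutral} if $A^x\ind A$, and \textbf{unattractive} if $A\pr A^x$.
\end{definition}

\begin{definition}
Let $\mu(a)$ be rational for each agent $a$, and let $(f,w)\notin\mu$. Classify $w$ at $\mu(f)$ and $f$ at $\mu(w)$. The pair $(f,w)$
\begin{enumerate}[(i)]
\item \textbf{1-blocks} $\mu$ if both are attractive;
\item \textbf{2-blocks} $\mu$ if neither is unattractive and at least one is attractive;
\item \textbf{3-blocks} $\mu$ if neither is unattractive.
\end{enumerate}
Let $\cS_i$ be the set of matchings that give each agent a rational set (a strictly rational set if $i=3$) and have no $i$-blocking pair. The members of $\cS_1$, $\cS_2$, and $\cS_3$ are the \textbf{stable}, \textbf{strongly stable}, and \textbf{super stable} matchings.
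\end{definition}

Strict rationality treats single agents as 3-blocking treats pairs: a change that leaves the deviator indifferent counts as an objection. In the models of \citet{bjno} and \citet{kamiyama} every rational set is strictly rational, and $\cS_1,\cS_2,\cS_3$ are their sets $\mathcal{S},\mathcal{SS},\mathcal{SSS}$.

\subsection{Three cores and group stability}

\begin{definition}
Let $\mu$ and $\mu'$ be matchings, and let $C\subseteq F\cup W$ be non-empty, with $\mu'(a)\setminus\mu(a)\subseteq C$ and $\mu'(a)\mathrel{R_a}\mu(a)$ for each $a\in C$. Via $C$, the matching $\mu'$
\begin{enumerate}[(i)]
\item \textbf{1-dominates} $\mu$ if $\mu'(a)\mathrel{P_a}\mu(a)$ for each $a\in C$;
\item \textbf{2-dominates} $\mu$ if $\mu'(a)\mathrel{P_a}\mu(a)$ for some $a\in C$;
\item \textbf{3-dominates} $\mu$ if $\mu'(a)\neq\mu(a)$ for some $a\in C$.
\end{enumerate}
The coalition is \textbf{closed} if $\mu'(a)\subseteq C$ for each $a\in C$. Let $\cC_i$ be the set of matchings that are not $i$-dominated via any closed coalition, and let $\cG_i$ be the set of those not $i$-dominated via any coalition.
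\end{definition}

The sets $\cC_1$, $\cC_2$, and $\cC_3$ are the \textbf{core}, the \textbf{strong core}, and the \textbf{super core} of \citet{bjno}.\footnote{Allowing matchings that violate quotas changes none of the cores. An agent whose set is worse than $\emptyset$ can leave alone. If there is no such agent, the members of a closed dominating coalition receive feasible sets, and all other agents can be left unmatched.} The sets $\cG_i$ are versions of group stability \citep[see][]{rs,ku}, in which a coalition may keep existing links with outsiders. In every market,
\begin{equation}\label{easy}
\cG_i\subseteq\cS_i\cap\cC_i .
\end{equation}
The inclusion in $\cC_i$ holds by definition. For the inclusion in $\cS_i$, an agent who violates the rationality requirement can deviate alone by dropping links, and an $i$-blocking pair $(f,w)$ can deviate to $\mu(f)^w$ and $\mu(w)^f$.

\subsection{Bounds and rich domains}

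A \textbf{move} of a preference is a pair $(A,B)$ of distinct sets such that $A$ is rational and $B\wk A$. It is \textbf{strict} if $B\pr A$. The elements of $B\setminus A$ are its \textbf{newcomers}, and they are always classified at $A$. For each $i$, the following table specifies which moves are \emph{admissible}, which are \emph{decisive}, and which partners are \emph{gains} and \emph{concessions}.

\begin{center}\small
\begin{tabular}{llll}
\toprule
 & $i=1$ & $i=2$ & $i=3$\\
\midrule
admissible moves & strict & all & $A$ strictly rational\\
decisive moves & strict & strict & $A$ strictly rational\\
gains & attractive & attractive & attractive or neutral\\
concessions & neutral or unattractive & unattractive & unattractive\\
\bottomrule
\end{tabular}
\end{center}

No partner is both a gain and a concession. For each $i$, the definition of blocking now reads:
\begin{itemize}
\item[($*$)] an unlinked pair $i$-blocks if and only if its members can be named $a$ and $b$ so that $b$ is a gain for $a$ and $a$ is not a concession for $b$.
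\end{itemize}
In particular, a pair does not block if one member is a concession for the other. Given $i$ and a move $(A,B)$, let $g$ and $h$ be the numbers of gains and concessions among its newcomers, and let $k=|A\cap B|$.

\begin{definition}
A number $r>0$ is an \textbf{$i$-bound} for a preference if $h\leq rg$ for every admissible move, with strict inequality for every decisive move.
\end{definition}

Let $\rho_i(R)$ be the maximum of $h/g$ over the admissible moves of $R$ with $g\geq1$, or $0$ if there are none. Since a preference has finitely many moves, the next lemma follows directly from the definition.

\begin{lemma}\label{bounds}
A preference $R$ has an $i$-bound if and only if every admissible move with $g=0$ has $h=0$ and is not decisive. In that case every $r>\rho_i(R)$ is an $i$-bound, no $r<\rho_i(R)$ is one, and a positive $\rho_i(R)$ is one if and only if no decisive move attains it.
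\end{lemma}

A \emph{domain} is a class of preferences, possibly on different ground sets. In a \emph{market over} $(\cD_F,\cD_W)$, firms' preferences belong to $\cD_F$ and workers' preferences belong to $\cD_W$.

\begin{definition}
A domain is \textbf{rich} if
\begin{itemize}
\item[(R1)] it is closed under renaming the elements of the ground set;
\item[(R2)] for each member $R$ on $X$ and each finite $X'\supseteq X$, it contains a preference on $X'$ that agrees with $R$ on $2^X$ and ranks all other sets below $\emptyset$;
\item[(R3)] it contains the preference on the empty ground set, the preference $\{x\}\pr\emptyset$, and the preference $\{x\}\ind\{y\}\pr\emptyset\pr\{x,y\}$.
\end{itemize}
\end{definition}

An extension as in (R2) has the same moves and bounds as $R$, and the added partners are unattractive at every rational set. The unit-demand, the responsive, and the substitutable preferences each form a rich domain. For (R2), rank sets first by their number of added partners, fewer being better, and then by their intersection with $X$.

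\section{Results}\label{results}

We begin with a sufficient condition for a given market. Call $f$ and $w$ \emph{compatible} if each belongs to some set that the other finds at least as good as $\emptyset$.

\begin{theorem}\label{sufficiency}
Let $i\in\{1,2,3\}$. If each agent $a$ has an $i$-bound $r_a$, and $r_fr_w\leq1$ for each compatible pair $(f,w)$, then $\cS_i=\cG_i\subseteq\cC_i$.
\end{theorem}

\begin{proof}
By \eqref{easy}, it suffices to prove $\cS_i\subseteq\cG_i$. Suppose that $\mu'$ $i$-dominates $\mu\in\cS_i$ via $C$, and let $D=\{a\in C:\mu'(a)\neq\mu(a)\}$. For each $a\in D$, the pair $(\mu(a),\mu'(a))$ is an admissible move, say with $g_a$ gains and $h_a$ concessions. At least one of these moves is decisive. Hence
\begin{equation}\label{score}
\sum_{a\in D}\Bigl(\sqrt{r_a}\,g_a-\frac{h_a}{\sqrt{r_a}}\Bigr)>0 .
\end{equation}

Let $a\in D$ and $b\in\mu'(a)\setminus\mu(a)$. Then $b\in C$ and $a\in\mu'(b)\setminus\mu(b)$, so $b\in D$. The two agents are compatible, because $\mu'(c)\mathrel{R_c}\mu(c)\mathrel{R_c}\emptyset$ for each $c\in D$. We can therefore regroup \eqref{score} as a sum over the links of $\mu'\setminus\mu$ with both ends in $D$.

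If neither end of such a link is a gain for the other, the link contributes at most $0$. If $b$ is a gain for $a$, then $a$ is a concession for $b$ by ($*$), and the link contributes $\sqrt{r_a}-1/\sqrt{r_b}\leq0$. This contradicts \eqref{score}.
\end{proof}

For the converse we build markets out of moves. Fix $i$ and two rich domains $\cD_F$ and $\cD_W$. A \emph{configuration} is a finite family of \emph{prototypes}, with repetitions allowed. Each prototype is a firm or a worker, together with a preference from the corresponding domain and an admissible move of that preference. Let $g_F,h_F,k_F$ be the sums of $g,h,k$ over the firm prototypes, and define $g_W,h_W,k_W$ likewise.

\begin{lemma}\label{assembly}
Suppose that a configuration satisfies $g_F\leq h_W$ and $g_W\leq h_F$, and that either one of these inequalities is strict or one of its moves is decisive. Then some market over $(\cD_F,\cD_W)$ has a matching $\mu\in\cS_i\setminus\cG_i$. If $i\in\{2,3\}$, or if $k_F=k_W$, we can also arrange that $\mu\notin\cC_i$.
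\end{lemma}

\begin{proof}
The \emph{slots} of a prototype are the elements of its ground set. We write $(A,B)$ for the move of the prototype under discussion. The proof has three steps.

\medskip\noindent\textbf{1. The market.} Couple each newcomer that is a gain with a newcomer of an opposite-side prototype that is a concession, using no slot twice. The two inequalities make this possible. For the last claim with $i=1$, and only then, also couple the $k_F$ slots in the firms' sets $A\cap B$ bijectively with the $k_W$ such slots of the workers.

Number the couples $1,\dots,m$. For each prototype $a$, create \emph{main agents} $(a,s)$, where $s$ ranges over the integers modulo $m+1$. If couple $j$ joins slot $x$ of firm prototype $f$ to slot $y$ of worker prototype $w$, then for each $s$ let $(w,s+j)$ fill slot $x$ of $(f,s)$, and let $(f,s)$ fill slot $y$ of $(w,s+j)$. This is the usual cyclic covering of a multigraph. Since the shifts $j$ are distinct, different slots of a main agent are filled by different agents.

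Fill each remaining slot $x$ of each main agent $a$ with a new \emph{auxiliary} agent $b$ on the opposite side, as follows.
\begin{enumerate}[(a)]
\item If $x\in A$, or if $x$ is a newcomer and a concession, give $b$ the preference $\{a\}\pr\emptyset$.
\item If $x$ is any other newcomer, then $i=2$ and $x$ is neutral. Create one more auxiliary agent $b'$, on the side of $a$, with preference $\{b\}\pr\emptyset$. Give $b$ the preference $\{a\}\ind\{b'\}\pr\emptyset\pr\{a,b'\}$.
\item If $x\notin A\cup B$, give $b$ the preference on the empty ground set.
\end{enumerate}
Each main agent receives its prototype's preference, with slots identified with the agents filling them. Say that an agent \emph{lists} the members of its ground set as defined so far. Finally, extend every preference to the whole opposite side by (R2). The result is a market over $(\cD_F,\cD_W)$.

\medskip\noindent\textbf{2. A matching in $\cS_i$.} Let $\mu$ link each main agent with its set $A$, and each $b$ of type (b) with $b'$. This is consistent, because a slot in a set $A$ is coupled, if at all, with another such slot. Main agents hold rational sets, which are strictly rational if $i=3$. Auxiliary agents hold strictly rational sets.

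Take an unlinked pair. If one member does not list the other, then the latter is unattractive, hence a concession. Otherwise one member is a main agent and the other is one of its newcomers. If that slot is coupled or of type (a), one member is again a concession for the other. If it is of type (b), then $i=2$ and both members are neutral. In no case does the pair $i$-block, so $\mu\in\cS_i$.

\medskip\noindent\textbf{3. Domination.} Let $\mu'$ link each main agent with its set $B$ and contain no other links. This is consistent, because every coupled slot lies in its set $B$. Let $C$ consist of the main agents and their newcomers. It is non-empty, since the hypothesis excludes the empty configuration. Each member of $C$ has all its new partners in $C$ and weakly prefers $\mu'$ to $\mu$. The auxiliary members of type (a) are unmatched in $\mu$, so they prefer $\mu'$ strictly.

If $i=1$, all the moves are strict and type (b) does not occur, so every member of $C$ gains strictly. If $i=2$, either some move is strict, or some concession is left uncoupled and gives a member of type (a). If $i=3$, every main agent changes partners. Thus $\mu'$ $i$-dominates $\mu$ via $C$.

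Adding to $C$ the auxiliary agents in the sets $A\cap B$ makes it closed. These agents have the same partner in both matchings, so domination is preserved for $i\in\{2,3\}$. For $i=1$, the additional coupling ensures that there are no such agents.
\end{proof}

The next theorem shows that the product condition cannot be weakened on rich domains.

\begin{theorem}\label{exact}
Let $\cD_F$ and $\cD_W$ be rich, and let $i\in\{1,2,3\}$. The following are equivalent:
\begin{enumerate}[(i)]
\item any two preferences $R\in\cD_F$ and $R'\in\cD_W$ have $i$-bounds $r$ and $r'$ with $rr'\leq1$;
\item $\cS_i=\cG_i$ in every market over $(\cD_F,\cD_W)$.
\end{enumerate}
For $i\in\{2,3\}$, they are also equivalent to:
\begin{itemize}
\item[(iii)] $\cS_i\subseteq\cC_i$ in every market over $(\cD_F,\cD_W)$.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (i) and fix a market. By Lemma~\ref{bounds}, the agents' sets of $i$-bounds are nested half-lines. Apply (i) to a firm and a worker whose sets are smallest on their sides. Then $r$ is a bound for all firms and $r'$ for all workers, and Theorem~\ref{sufficiency} gives (ii) and (iii).

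Now assume that (i) fails for $R$ and $R'$. It suffices to find a configuration as in Lemma~\ref{assembly}. We distinguish two cases.

\medskip\noindent\textbf{1. One preference has no $i$-bound.} By Lemma~\ref{bounds}, it has an admissible move with $g=0$ that is decisive or has $h>0$. A single prototype with this move is a suitable configuration.

\medskip\noindent\textbf{2. Both have $i$-bounds.} Let $\rho=\rho_i(R)$ and $\rho'=\rho_i(R')$. By Lemma~\ref{bounds}, $\rho\rho'\geq1$. Choose admissible moves of $R$ and $R'$ with $h/g=\rho$ and $h'/g'=\rho'$. The integers $g,h,g',h'$ are positive. If $\rho\rho'=1$, then one of $\rho,\rho'$ is not a bound for its preference, so we can choose the corresponding move to be decisive. Take $h'$ firm prototypes with the first move and $g$ worker prototypes with the second. Then
\[
g_F=h'g=h_W\qquad\text{and}\qquad g_W=gg'\leq hh'=h_F,
\]
and the inequality is strict if $\rho\rho'>1$.
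\end{proof}

The core needs a separate treatment. A closed coalition must contain the partners that its members keep, and under 1-domination these partners must also gain strictly. The number $k$ therefore enters the condition.

\begin{theorem}\label{weakcore}
Let $\cD_F$ and $\cD_W$ be rich, and count gains and concessions with $i=1$. Then $\cS_1\subseteq\cC_1$ in every market over $(\cD_F,\cD_W)$ if and only if, for all finite $\cD'_F\subseteq\cD_F$ and $\cD'_W\subseteq\cD_W$, there are $t>0$ and $\gamma\in\mathbb{R}$ such that
\begin{equation}\label{prices}
\begin{aligned}
tg-h+\gamma k&>0&&\text{for every strict move of a preference in }\cD'_F,\\
g-th-\gamma k&>0&&\text{for every strict move of a preference in }\cD'_W.
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
Assume the condition, fix a market, and choose $t$ and $\gamma$ for the preferences occurring in it. Suppose that $\mu'$ 1-dominates $\mu\in\cS_1$ via a closed coalition $C$. The left-hand sides of \eqref{prices}, summed over the moves $(\mu(a),\mu'(a))$ with $a\in C$, give a positive number. Since $C$ is closed, this sum can be regrouped over the links of $\mu'$ inside $C$. A link that belongs to $\mu$ contributes $\gamma-\gamma$. By ($*$), a new link contributes $t-t$ if the worker is a gain, $1-1$ if the firm is a gain, and $-1-t$ otherwise. The sum is thus at most $0$, a contradiction.

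Conversely, assume that \eqref{prices} has no solution for some $\cD'_F$ and $\cD'_W$. Add the preference $\{x\}\pr\emptyset$ to both. Associate the vector $(g,-h,k)$ with each strict move from $\cD'_F$, and $(-h,g,-k)$ with each strict move from $\cD'_W$. These vectors include $(1,0,0)$ and $(0,1,0)$. If some $(\alpha,\beta,\delta)$ had a positive inner product with all of them, then $\alpha,\beta>0$, and $t=\alpha/\beta$, $\gamma=\delta/\beta$ would solve \eqref{prices}.

By the theorem of \citet{gordan}, if no vector has a positive inner product with every member of a finite family, then a non-trivial non-negative combination of the family is zero. Our vectors are integral, so the coefficients can be taken to be integers. Use them as the numbers of prototypes with each move. This configuration is non-empty, its moves are decisive, and $g_F=h_W$, $g_W=h_F$, and $k_F=k_W$. Lemma~\ref{assembly} gives a market with $\cS_1\not\subseteq\cC_1$.
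\end{proof}

We now turn to many-to-one markets, where workers make no concessions.

\begin{lemma}\label{unit}
\begin{enumerate}[(i)]
\item For a unit-demand preference, every $r>0$ is an $i$-bound for each $i$, and every strict move has $(g,h,k)=(1,0,0)$.
\item In every many-to-one market, $\cC_i\subseteq\cS_i$ for $i\in\{2,3\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) In a move $(A,B)$ we have $B\wk A\wk\emptyset$, so $|A|,|B|\leq1$ and $k=0$. If $B=\emptyset$, then $A\ind\emptyset$, $h=0$, and the move is not decisive for any $i$. If $B=\{x\}$, then $A^x=B$. So $x$ is attractive if the move is strict and neutral otherwise. Hence admissible moves have $h=0$ and decisive moves have $g=1$.

(ii) Let $\mu\in\cC_i$. Any agent can leave alone, so $\mu(a)\mathrel{R_a}\emptyset$ for each $a$, strictly if $i=3$ and $\mu(a)\neq\emptyset$. Thus each worker has at most one partner and meets the rationality requirement of $\cS_i$. If a firm $f$ violated that requirement because of $T\subsetneq\mu(f)$, the matching $\{f\}\times T$ would $i$-dominate $\mu$ via the closed coalition $T+f$. If $(f,w)$ $i$-blocked $\mu$, then $\mu(w)^f\mathrel{R_w}\emptyset$, so $\mu(w)^f=\{f\}$. With $T=\mu(f)^w$, the matching $\{f\}\times T$ would again $i$-dominate $\mu$ via $T+f$.
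\end{proof}

\begin{theorem}\label{manyone}
Let $\cD$ be a rich domain, and consider the many-to-one markets in which firms' preferences belong to $\cD$.
\begin{enumerate}[(i)]
\item $\cS_1\subseteq\cC_1$ in all of them if and only if each preference in $\cD$ satisfies

\emph{(L1)} every strict move $(A,B)$ with $A\cap B=\emptyset$ has an attractive newcomer.

\item $\cS_2=\cC_2$ in all of them if and only if each preference in $\cD$ satisfies

\emph{(L2)} every move that is strict or has an unattractive newcomer has an attractive newcomer.

\item $\cS_3=\cC_3$ in all of them if and only if each preference in $\cD$ satisfies

\emph{(L3)} every move $(A,B)$ with $A$ strictly rational has an attractive or neutral newcomer.
\end{enumerate}
Moreover, \emph{(L2)} implies \emph{(L1)} and \emph{(L3)}. The preferences satisfying \emph{(L2)} form the largest rich domain on which all three relations hold.
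\end{theorem}

\begin{proof}
Let $\cD_F=\cD$, and let $\cD_W$ be the domain of unit-demand preferences. For (i) we apply Theorem~\ref{weakcore}. By Lemma~\ref{unit}, the workers' inequalities in \eqref{prices} always hold. Under (L1), each strict move of a firm has $g+k\geq1$, so a large $t=\gamma$ satisfies the finitely many remaining inequalities. If (L1) fails, some strict move has $g=k=0$, and its inequality $-h>0$ is false.

For $i\in\{2,3\}$, Lemma~\ref{bounds} shows that (L$i$) is equivalent to having an $i$-bound. Parts (ii) and (iii) then follow from Theorem~\ref{exact} and Lemma~\ref{unit}.

Clearly (L2) implies (L1). A move from a strictly rational set has at least one newcomer, and under (L2) its newcomers cannot all be unattractive. This gives (L3). Finally, (L2) holds for the preferences in (R3) and is preserved by the operations in (R1) and (R2), so it defines a rich domain.
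\end{proof}

The next result answers the question of \citet{bjno}. It also recovers their three theorems and those of \citet{kamiyama}, whose exchange argument we follow in the second case.

\begin{proposition}\label{subst}
A preference that is substitutable, or responsive over a matroid, satisfies \emph{(L2)}. Hence $\cS_1\subseteq\cC_1$, $\cS_2=\cC_2$, and $\cS_3=\cC_3$ in every many-to-one market in which each firm has a preference of one of these kinds.
\end{proposition}

\begin{proof}
Let $(A,B)$ be a move with no attractive newcomer. We must show that $B\ind A$ and that no newcomer is unattractive.

\medskip\noindent\textbf{1. The preference is substitutable.} Suppose that $A\notin\Ch(A\cup B)$. Take a minimal $S$ with $A\subseteq S\subseteq A\cup B$ and $A\notin\Ch(S)$. Since $A$ is rational, there is $x\in S\setminus A$. Since $x$ is not attractive, $A\in\Ch(A+x)$. By (S2), some $T\in\Ch(S)$ omits $x$. By minimality, $A\in\Ch(S-x)$, so $A\wk T$ and $A\in\Ch(S)$, a contradiction.

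Therefore $A\in\Ch(A\cup B)$, which gives $B\ind A$ and $B\in\Ch(A\cup B)$. By (S1), each newcomer $x$ belongs to a member of $\Ch(A+x)$, so it is not unattractive.

\medskip\noindent\textbf{2. The preference is responsive over a matroid.} Both $A$ and $B$ are independent. Let $Y=\{x\in A\cup B:\{x\}\pr\emptyset\}$. Rationality gives $A\subseteq Y$. Since no newcomer is attractive, $A$ is a base of $Y$. Extend $B\cap Y$ to a base $B^*$ of $Y$. Then $B^*\wk B$, strictly unless $B^*=B$.

By the symmetric exchange theorem of \citet{brualdi}, for each base $Z$ of $Y$ and each $x\in Z\setminus A$ there is $y\in A\setminus Z$ such that $A-y+x$ and $Z-x+y$ are both bases of $Y$. As $x$ is not attractive, $A\wk A-y+x$. Hence $\{y\}\wk\{x\}$ and $Z-x+y\wk Z$, and all these comparisons are strict if $x$ is unattractive. Starting from $B^*$, such exchanges remove the elements of $B^*\setminus A$ one by one and end at $A$. So $A\wk B^*\wk B\wk A$, and no step is strict. Thus $B=B^*$, $B\ind A$, and no newcomer is unattractive.
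\end{proof}

\begin{example}
In this example, sets that are not displayed are worse than $\emptyset$. The preference $\{x,y\}\pr\{x\}\pr\emptyset$ is not substitutable, since $y$ is useful only together with $x$. Each of its three moves has an attractive newcomer, so it satisfies (L2).

On the other hand, neither half of substitutability suffices by itself. The preference $\{x,y\}\pr\{x\}\ind\{y\}\ind\{z\}\pr\emptyset$ satisfies (S1), but its move $(\{z\},\{x,y\})$ violates (L1) and (L2). The preference $\{x,y\}\ind\{z\}\pr\{x\}\ind\{y\}\pr\emptyset$ satisfies (S2), but the same move violates (L2) and (L3). \hfill$\Diamond$
\end{example}

When both sides want several partners, it is $\cG_2$ that can be guaranteed to equal the strongly stable set. The corresponding equality for the strong core fails.

\begin{proposition}\label{noequality}
If each of two rich domains contains a preference with a strictly rational set of two or more partners, then $\cS_2\neq\cC_2$ in some market over them.
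\end{proposition}

\begin{proof}
Let $R\in\cD_F$ and $R'\in\cD_W$ be such preferences. By Theorem~\ref{exact}, we may assume that both have 2-bounds. Let $B$ be minimal among the strictly rational sets of $R$ with at least two elements, and let $A$ be minimal among the best proper subsets of $B$. Then $A$ is strictly rational, so $|A|\leq1$. The strict move $(A,B)$ has an attractive newcomer $y$, and $A^y\pr A$ forces $A^y=B$. Hence $A=\{x\}$ and $B=\{x,y\}$ for some $x$. Likewise, $R'$ has a strictly rational set $B'$ with two elements.

Let firms $f$ and $f'$ both have preference $R$, with $w_1$ as $x$ and $w_2$ as $y$. Let $w_1$ have preference $R'$, with $B'=\{f,f'\}$, and let $w_2$ have the preference $\{f\}\ind\{f'\}\pr\emptyset\pr\{f,f'\}$. Fill all other slots with agents whose ground set is empty, and extend the preferences by (R2). Let $\mu=\{(f,w_1),(f',w_1),(f',w_2)\}$. The pair $(f,w_2)$ 2-blocks $\mu$.

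Suppose that $\mu'$ 2-dominates $\mu$ via a closed coalition $C$. The added agents prefer $\emptyset$ to every other set, so the links of $\mu'$ inside $C$ involve only $f,f',w_1,w_2$. Then only $f$ can gain strictly, and this requires $\mu'(f)=\{w_1,w_2\}$. So $w_1,w_2\in C$. This forces $\mu'(w_1)=\{f,f'\}$, hence $f'\in C$ and $\mu'(f')=\{w_1,w_2\}$. Now $w_2$ has two partners and is worse off, a contradiction. Thus $\mu\in\cC_2\setminus\cS_2$.
\end{proof}

The following example gives markets in which both sides make concessions and the product condition holds with equality.

\begin{example}\label{grades}
An agent with quota $q$ gives each acceptable partner $x$ a grade $u(x)\in\{H,M,L\}$, where $H>M>L>0$. She ranks sets of at most $q$ acceptable partners by their total grade, and all other sets below $\emptyset$. We claim that
\[
r=\frac{H-M}{M-L}
\]
is a 2-bound. Take a move $(A,B)$. If $|A|<q$, every newcomer is attractive, and a strict move has a newcomer. If $|A|=q$, let $v$ be the lowest grade in $A$. A newcomer is attractive, neutral, or unattractive according as its grade is above, equal to, or below $v$. Since $|A\setminus B|\geq|B\setminus A|$,
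\[
0\leq u(B)-u(A)\leq\sum_{x\in B\setminus A}\bigl(u(x)-v\bigr),
\]
and the first inequality is strict for a strict move. If $v=H$, then $h=0$ and the move is not strict. If $v=L$, then $h=0$, and a strict move has $g\geq1$. If $v=M$, the sum equals $(M-L)(rg-h)$. This proves the claim. In particular, if everyone uses the grades $1,2,3$, then $\cS_2=\cG_2\subseteq\cC_2$ for any quotas.

Suppose that $r=m/\ell$ for positive integers $m$ and $\ell$. Let $q=\ell+m$, and let there be $\ell$, $\ell+m$, and $m$ partners of grades $H$, $M$, and $L$. Replacing all partners of grade $M$ by the others is a move with $g=\ell$ and $h=m$. The set of 2-bounds of this preference is therefore exactly $[r,\infty)$. \hfill$\Diamond$
\end{example}

For $t>0$, let $\cD(t)$ be the domain of all preferences for which $t$ is a 2-bound. It is rich, by Lemma~\ref{unit} and because extensions preserve bounds.

\begin{corollary}
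For each $t>0$, $\cS_2\subseteq\cC_2$ in every market over $(\cD(t),\cD(1/t))$. This fails if either domain is replaced by a strictly larger rich domain. Different values of $t$ give different pairs.
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{sufficiency} and the last from Example~\ref{grades}. For the second, by symmetry, let the firms' domain contain some $R\notin\cD(t)$. There is a rational number $s\geq t$ that is not a 2-bound for $R$. This is clear if $t$ is rational or $R$ has no 2-bound. Otherwise $\rho_2(R)$ is a rational number, so $\rho_2(R)>t$, and we take $s$ strictly between them. By Example~\ref{grades}, some $R'\in\cD(1/t)$ has $[1/s,\infty)$ as its set of 2-bounds. Every 2-bound for $R$ exceeds $s$, so condition (i) of Theorem~\ref{exact} fails for $R$ and $R'$.
\end{proof}

We end with an application to \emph{strict} preferences, those with no indifference between distinct sets. A \emph{rich domain of strict preferences} is defined as before, omitting the third preference in (R3). Lemma~\ref{assembly} uses that preference only for $i=2$. As in \citet{eo}, a matching $\mu$ is \textbf{setwise stable} if it gives each agent a rational set, and no $\mu'$ 1-dominates it via a coalition $C$ such that $\mu'(a)$ is rational for each $a\in C$.

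For a strict substitutable $R$, let $\lambda(R)$ be the maximum of $h/g$, with $i=1$, over the moves $(A,B)$ in which $B$ is rational, or $0$ if there are none. All moves of $R$ are strict, so $g\geq1$ by Proposition~\ref{subst}.

\begin{theorem}\label{setwise}
Let $\cD_F$ and $\cD_W$ be rich domains of strict substitutable preferences. The following are equivalent:
\begin{enumerate}[(i)]
\item $\lambda(R)\lambda(R')<1$ for all $R\in\cD_F$ and $R'\in\cD_W$;
\item stable and setwise stable matchings coincide in every market over $(\cD_F,\cD_W)$;
\item every market over $(\cD_F,\cD_W)$ has a setwise stable matching.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i) and fix a market. If $x$ is attractive at a rational set $A$, then $A^x$ is the best subset of $A+x$, hence rational. So every setwise stable matching is stable. For the converse, choose $r$ above the firms' values of $\lambda$ and $r'$ above the workers' values, with $rr'\leq1$. The proof of Theorem~\ref{sufficiency} applies with these numbers, because only moves to rational sets now occur in \eqref{score}. This proves (ii).

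Every market with strict substitutable preferences has a stable matching \citep{roth,blair}, so (ii) implies (iii).

Finally, let $\lambda(R)\lambda(R')\geq1$, and choose moves attaining these values, with counts $(g,h)$ and $(g',h')$. Apply the construction of Lemma~\ref{assembly} with $i=1$ to $h'$ firm prototypes and $g$ worker prototypes, without the additional coupling. Every member of $C$ has a rational set in $\mu'$, so $\mu$ is not setwise stable. It remains to show that $\mu$ is the only stable matching.

Let $\nu$ be stable, let $a$ be a main agent, and let $A=\mu(a)$. Each $y\in A\setminus\nu(a)$ is an auxiliary agent who lists only $a$. So $y$ is unmatched in $\nu$ and finds $a$ attractive. By stability, $y$ is not attractive at $\nu(a)$. By (L2), no subset of $\nu(a)\cup A$ is better than $\nu(a)$, that is,
\begin{equation}\label{choice}
\Ch(\nu(a)\cup A)=\{\nu(a)\}.
\end{equation}
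By (S1) and strictness, each $x\in\nu(a)\setminus A$ is then attractive at $A$.

The two ends of a link in $\nu\setminus\mu$ must list each other. By Step 2 of the construction, one of them is a main agent for whom the other is a concession at $A$. We have just excluded this, so $\nu\subseteq\mu$. Now \eqref{choice} and the rationality of $A$ give $\nu(a)=A$ for each main agent. Every link of $\mu$ has a main agent as an end, so $\nu=\mu$. Hence (iii) fails.
\end{proof}

A strict preference is strongly substitutable in the sense of \citet{eo} if, whenever $B\pr A$ and $x$ is chosen from $B+x$, it is also chosen from $A+x$. Such a preference has $\lambda=0$. Their sufficient condition therefore makes the product in (i) zero. The next example shows that (i) is strictly weaker.

\begin{example}
Let $X=\{1,\dots,6\}$, and rank the sets with more than three elements strictly, below $\emptyset$. Rank the other sets $T$ first by size, larger being better, and then by $\sum_{j\in T}2^j$, smaller being better. In this order all newcomers of every move are attractive. Now interchange the consecutive sets $\{3,4,5\}$ and $\{1,2,6\}$. The agent still chooses the smallest available elements, up to three, so the preference is substitutable. The classification of partners is unchanged, and the only new move is $(\{3,4,5\},\{1,2,6\})$, with $g=2$ and $h=1$. Thus $\lambda=1/2$. A strict responsive preference with quota two has $\lambda\leq1$, with equality if, for instance, it ranks four acceptable partners in the order $1,2,3,4$ and $\{1,4\}\pr\{2,3\}$. Markets with the first kind of preference on one side and the second on the other therefore have setwise stable matchings, although neither side need be strongly substitutable. \hfill$\Diamond$
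\end{example}

\section{Concluding remarks}\label{conclusion}

On rich domains, whether pairwise notions of stability protect against coalitions depends on how many concessions agents make for each gain. In many-to-one markets workers make none, so any bound for the firms is enough. Responsiveness and substitutability are two ways of providing one.

Our necessity results concern domains: a particular market may satisfy the inclusions while violating our conditions. Also, the strong core and the super core can be empty under our conditions, as they can be in one-to-one markets. Two questions left open are how to compute the bounds of succinctly described preferences, and what the exact conditions become when the network of compatible pairs is fixed.

\end{document}
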